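\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\vecop}{\operatorname{vec}}

\begin{document}

\title{A Short Convergence Proof for Output-Feedback Concurrent Learning in Second Order Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of Kamalapurkar's theorem on exponential convergence of a concurrent learning parameter and state estimator for second-order linear systems. The setting is that of the original result: the measurements are noise-free, the state and the input are bounded, and the history stack, maintained by singular value maximization, reaches full rank in finite time. The proof combines a classical conserved quantity of least-squares estimation with two evaluations of a cubic polynomial, and uses no Lyapunov function. It also removes both gain inequalities of the original theorem. It is enough for the gains, including the forgetting factor, to be positive.
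\end{abstract}

\section{Introduction}

Many mechanical systems have to be operated with an uncertain model and without velocity sensors, so that the parameters and the state need to be estimated together. Classical adaptive methods recover the parameters when the signals are persistently exciting (cf. \cite{Ioannou,Sastry}). Concurrent learning (CL) reuses recorded data, and thereby needs excitation only for a finite time \cite{Chowdhary}. Results such as \cite{Reish} and \cite{Parikh} free CL from numerical differentiation when the entire state is measured.

For second-order linear systems with only position measurements, a CL estimator was developed by Kamalapurkar \cite{Source}, who proved exponential convergence of the parameter and state estimation errors under two gain inequalities \cite[Theorem 1]{Source}. That proof obtains bounds on the least-squares gain by appeal to the arguments of \cite[Corollary 4.3.2]{Ioannou}, establishes boundedness of the errors with two Lyapunov functions, and then analyzes their sum. The gain inequalities serve to dominate the cross terms. The estimator is reused in \cite{IRL}, which refers to \cite{Source} for the analysis. A nonlinear version with a modified feedback term is studied in \cite{Nonlinear}, where a joint Lyapunov function and gain conditions yield ultimate boundedness. No other proof of the linear theorem is known to the present author.

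In this paper, the estimator of \cite{Source} is left unchanged and is analyzed as a cascade. The parameter error is computed in closed form. It drives a time-invariant system whose stability is decided by a single cubic. No a priori bounds on the least-squares gain or on the errors are needed, and no cross terms arise. As a result, under the boundedness and rank assumptions of \cite{Source}, convergence holds for all positive gains.

The tools are classical. The closed form of the least-squares error is found in Slotine and Li \cite[Section 8.7]{Slotine}, and is used under interval excitation, for a different estimator, by Ortega, Romero, and Aranovskiy \cite[Eq. (10)]{Ortega}. Cascade arguments are standard (cf. \cite[Section 4.9]{Khalil}), and the treatment of the cubic amounts to the Routh--Hurwitz test. The contribution is the observation that these tools give the whole theorem without its gain inequalities. Each of these steps is derived below.

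Sections \ref{sec:error}--\ref{sec:observer} recall the error system, the parameter estimator, and the state observer of \cite{Source}. Section \ref{sec:analysis} contains the complete proof. Section \ref{sec:rate} discusses the rate of convergence and an example, and Section \ref{sec:conclusion} concludes the paper.

\section{Error System for Estimation}\label{sec:error}

The initial time is taken to be zero, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The plant is
\begin{equation}
\dot p=q,\qquad \dot q=A_1p+A_2q+Bu,\label{eq:plant}
\end{equation}
where $p(t)\in\R^n$ and $u(t)\in\R^m$ are measured without noise, $q(t)\in\R^n$ is not measured, and $A_1$, $A_2$, and $B$ are unknown constant matrices. With $x\triangleq[p^T\ q^T]^T$ and
\begin{align*}
\theta&\triangleq\begin{bmatrix}\vecop(A_1)^T&\vecop(A_2)^T&\vecop(B)^T\end{bmatrix}^T,\\
Y&\triangleq\begin{bmatrix}p^T&q^T&u^T\end{bmatrix}\otimes\id_n,
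\end{align*}
the second equation reads $\dot q=Y\theta$. As in \cite{Source}, $x,u\in\mathcal L_\infty$ throughout, so $\|Y(t)\|\le\overline Y$ for a constant $\overline Y$.

For fixed $T_1,T_2>0$, let
\[
(\mathcal If)(t)\triangleq\int_{t-T_2}^{t}\int_{\sigma-T_1}^{\sigma}f(\tau)\,\dd\tau\,\dd\sigma
\]
if $t\ge T_1+T_2$, and let $(\mathcal If)(t)\triangleq0$ otherwise. Applying $\mathcal I$ to $\dot q=Y\theta$ gives
\begin{equation}
\mathcal F(t)=\mathcal G(t)\theta,\qquad \mathcal F\triangleq\mathcal I\dot q,\quad\mathcal G\triangleq\mathcal IY.\label{eq:regression}
\end{equation}
Both $\mathcal F$ and $\mathcal G$ can be computed from $p$ and $u$, because for $t\ge T_1+T_2$,
\begin{align*}
(\mathcal I\dot q)(t)&=p(t)-p(t-T_1)-p(t-T_2)\\
&\quad+p(t-T_1-T_2),\\
(\mathcal Iq)(t)&=\int_{t-T_2}^{t}\big(p(\sigma)-p(\sigma-T_1)\big)\,\dd\sigma.
\end{align*}

\section{Parameter Estimator Design}\label{sec:parameter}

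The history stack consists of $M$ pairs $(\mathcal F_i,\mathcal G_i)$ with $\mathcal F_i=\mathcal G_i\theta$. Each pair is either present initially or recorded online as a sample of \eqref{eq:regression}, and empty slots hold zeros. The matrix
\[
\mathscr G\triangleq\sum_{i=1}^M\mathcal G_i^T\mathcal G_i
\]
is positive semidefinite and piecewise constant in time. Under singular value maximization, a stored pair is overwritten only if doing so increases $\lambda_{\min}\{\mathscr G\}$. Since filling an empty slot cannot decrease this eigenvalue, $\lambda_{\min}\{\mathscr G(t)\}$ is nondecreasing.

\begin{assumption}\label{ass:rank}
The history stack reaches full rank, that is, $\lambda_{\min}\{\mathscr G(T)\}>\underline c$ for some $T\ge0$ and $\underline c>0$.
\end{assumption}

This is \cite[Assumption 1]{Source} as it is used in the proof given there, with $T=t_M$. It has to refer to the stack actually in use, since nothing is learned from a stack that stays empty. By monotonicity,
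\begin{equation}
\mathscr G(t)\ge\underline c\,\id,\qquad\forall t\ge T.\label{eq:rank}
\end{equation}

The estimate $\hat\theta$ and the least-squares gain $\Gamma$ evolve as
\begin{align}
\dot{\hat\theta}&=k_\theta\Gamma\sum_{i=1}^M\mathcal G_i^T\big(\mathcal F_i-\mathcal G_i\hat\theta\big),\label{eq:theta}\\
\dot\Gamma&=\beta_1\Gamma-k_\theta\Gamma\mathscr G\Gamma,\qquad\Gamma(0)=\Gamma_0,\label{eq:gamma}
\end{align}
where $k_\theta>0$ is the adaptation gain, $\beta_1$ is the forgetting factor, and $\Gamma_0$ is symmetric and positive definite.

\section{State Observer Design}\label{sec:observer}

A tilde denotes a true value minus its estimate, so that $\tilde p=p-\hat p$, $\tilde q=q-\hat q$, $\tilde x=[\tilde p^T\ \tilde q^T]^T$, and $\tilde\theta=\theta-\hat\theta$. For constant gains $\alpha$, $\beta$, and $k$, let $\kappa\triangleq k+\alpha+\beta$. The observer of \cite{Source}, which builds on the filter in \cite{Xian}, is
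\begin{equation}
\begin{aligned}
\dot{\hat p}&=\hat q,\\
\dot{\hat q}&=Y\hat\theta+\tilde p-\kappa\eta,\\
\dot\eta&=-\beta\eta-k(\tilde q+\alpha\tilde p+\eta)-\alpha\tilde q,
\end{aligned}\label{eq:observer}
\end{equation}
with $\hat p(0)=p(0)$ and $\hat q(0)=\eta(0)=0$.

The unmeasured velocity enters \eqref{eq:observer} only through $\tilde q$ and through the term $\hat A_2q$ of $Y\hat\theta$. It disappears from the equivalent integral form of \eqref{eq:observer}, since $\int_0^t\tilde q\,\dd\tau=\tilde p(t)$ and
\[
\int_0^t\hat A_2q\,\dd\tau=\Big[\hat A_2p\Big]_0^t-\int_0^t\dot{\hat A}_2p\,\dd\tau.
\]

\section{Stability Analysis}\label{sec:analysis}

Solutions are locally absolutely continuous, and differential equations hold almost everywhere. Substituting $\mathcal F_i=\mathcal G_i\theta$ into \eqref{eq:theta} gives
\begin{equation}
\dot{\tilde\theta}=-k_\theta\Gamma\mathscr G\tilde\theta.\label{eq:thetaerr}
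\end{equation}
By \eqref{eq:plant} and \eqref{eq:observer}, the vector $z\triangleq[\tilde p^T\ \tilde q^T\ \eta^T]^T$ satisfies
\begin{equation}
\dot z=(H\otimes\id_n)z+\begin{bmatrix}0\\Y\tilde\theta\\0\end{bmatrix},\label{eq:zerr}
\end{equation}
where
\[
H\triangleq\begin{bmatrix}0&1&0\\-1&0&\kappa\\-k\alpha&-(k+\alpha)&-(k+\beta)\end{bmatrix}.
\]
The first lemma solves \eqref{eq:thetaerr}.

\begin{lem}\label{lem:theta}
Provided $\beta_1>0$ and \eqref{eq:rank} holds, $\Gamma$ and $\hat\theta$ exist for all $t\ge0$, and
\[
\|\tilde\theta(t)\|\le C_1\e^{-\beta_1t}\|\tilde\theta(0)\|,\qquad\forall t\ge0,
\]
where $C_1\triangleq\e^{\beta_1T}\|\Gamma_0^{-1}\|/\mu$ and
$\mu\triangleq\min\{\lambda_{\min}\{\Gamma_0^{-1}\},\,k_\theta\underline c/\beta_1\}$.
\end{lem}

\begin{IEEEproof}
Consider the positive definite matrix
\begin{equation}
W(t)\triangleq\Gamma_0^{-1}+k_\theta\int_0^t\e^{\beta_1\tau}\mathscr G(\tau)\,\dd\tau.\label{eq:W}
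\end{equation}
Since $\frac{\dd}{\dd t}W^{-1}=-W^{-1}\dot WW^{-1}$, the function $\e^{\beta_1t}W^{-1}$ solves \eqref{eq:gamma} on $[0,\infty)$. The right-hand side of \eqref{eq:gamma} is locally Lipschitz in $\Gamma$, so $\Gamma=\e^{\beta_1t}W^{-1}$. The linear equation \eqref{eq:thetaerr} then reads $W\dot{\tilde\theta}+\dot W\tilde\theta=0$, and hence,
\begin{equation}
W(t)\tilde\theta(t)=\Gamma_0^{-1}\tilde\theta(0),\qquad\forall t\ge0.\label{eq:conserved}
\end{equation}
It therefore suffices to show that $W(t)\ge\mu\e^{\beta_1(t-T)}\id$. For $t\le T$, this follows from $W(t)\ge\Gamma_0^{-1}\ge\mu\id$. For $t\ge T$, \eqref{eq:rank} gives $\dot W(t)\ge\mu\beta_1\e^{\beta_1(t-T)}\id$, and the bound follows by integrating from $T$.
\end{IEEEproof}

The second lemma locates the eigenvalues of $H$.

\begin{lem}\label{lem:H}
Provided $\alpha,\beta,k>0$, every eigenvalue of $H$ has a negative real part.
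\end{lem}

\begin{IEEEproof}
The characteristic polynomial of $H$ is
\[
\chi(s)=(s^2+1)(s+k+\beta)+\kappa\big((k+\alpha)s+k\alpha\big).
\]
Since $\chi(0)>0$ and
\[
\chi(-k-\beta)=-\kappa\,(k^2+k\beta+\alpha\beta)<0,
\]
it has a root $-\rho$ with $0<\rho<k+\beta$. Comparing the coefficients of $s^2$ and $s^0$,
\[
\chi(s)=(s+\rho)\big(s^2+(k+\beta-\rho)s+\chi(0)/\rho\big).
\]
The quadratic factor has positive coefficients, so its roots also have negative real parts.
\end{IEEEproof}

Let $-\lambda_H$ denote the largest real part of an eigenvalue of $H$. The main result now follows by variation of constants.

\begin{thm}\label{thm:main}
Consider the plant \eqref{eq:plant}, with $x,u\in\mathcal L_\infty$, and the estimator \eqref{eq:theta}--\eqref{eq:observer}, with $\Gamma_0=\Gamma_0^T>0$ and $\alpha,\beta,k,k_\theta,\beta_1>0$. Provided the history stack is maintained by singular value maximization and satisfies Assumption \ref{ass:rank}, both $\tilde\theta$ and $\tilde x$ tend to zero exponentially. Specifically, $\lambda_H>0$, and for each $\lambda\in(0,\lambda_H)$ with $\lambda\le\beta_1$, there is a constant $C_2$ such that, for all $t\ge0$,
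\begin{align*}
\|\tilde\theta(t)\|&\le C_1\e^{-\beta_1t}\|\tilde\theta(0)\|,\\
\|\tilde x(t)\|\le\|z(t)\|&\le C_2\e^{-\lambda t}\big(\|\tilde x(0)\|+\|\tilde\theta(0)\|\big).
\end{align*}
The constants depend only on the gains, $\Gamma_0$, $T$, $\underline c$, $\overline Y$, and $\lambda$.
\end{thm}

\begin{IEEEproof}
Lemma \ref{lem:theta} gives the first bound, and Lemma \ref{lem:H} gives $\lambda_H>0$. Fix $\gamma\in(\lambda,\lambda_H)$, and choose $L$ such that $\|\e^{(H\otimes\id_n)t}\|=\|\e^{Ht}\|\le L\e^{-\gamma t}$ for all $t\ge0$. By \eqref{eq:zerr}, the first bound, and $\lambda\le\beta_1$,
\begin{align*}
\|z(t)\|&\le L\e^{-\gamma t}\|z(0)\|+L\overline Y\int_0^t\e^{-\gamma(t-\tau)}\|\tilde\theta(\tau)\|\,\dd\tau\\
&\le L\e^{-\lambda t}\Big(\|z(0)\|+\frac{\overline YC_1}{\gamma-\lambda}\|\tilde\theta(0)\|\Big).
\end{align*}
Finally, $\|z(0)\|=\|\tilde x(0)\|$ because $\eta(0)=0$.
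\end{IEEEproof}

\begin{rem}
Theorem \ref{thm:main} contains \cite[Theorem 1]{Source}, which additionally requires
\begin{equation}
\beta>\frac{(1+\alpha^2)^2}{4\alpha},\qquad kk_\theta\underline c>\frac{\overline Y^2}{4}.\label{eq:oldgains}
\end{equation}
The signs of $\alpha$ and $\beta_1$ are left implicit in \cite{Source}. Positivity of $\alpha$ is needed for the matrix $Q_r$ in that proof to be positive definite, and is explicit in the restatement in \cite{IRL}. Given $\alpha>0$, \eqref{eq:oldgains} forces $\beta,k>0$. Positivity of $\beta_1$ is necessary for the conclusion, as shown next.
\end{rem}

\section{Convergence Rate and Example}\label{sec:rate}

This section is not needed for Theorem \ref{thm:main}. It uses \eqref{eq:conserved} to bound the parameter error from below.

\begin{prop}\label{prop:sharp}
Let $x,u\in\mathcal L_\infty$ and $\tilde\theta(0)\neq0$. There is a constant $c>0$ such that, for all $t\ge0$,
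\[
\|\tilde\theta(t)\|\ge\begin{cases}c\,\e^{-\beta_1t},&\text{if }\beta_1>0,\\ c/(1+t),&\text{if }\beta_1\le0.\end{cases}
\]
\end{prop}

\begin{IEEEproof}
The derivation of \eqref{eq:conserved} uses neither \eqref{eq:rank} nor the sign of $\beta_1$. Hence, $\|\tilde\theta(t)\|\ge\|\Gamma_0^{-1}\tilde\theta(0)\|/\|W(t)\|$ in both cases. Every recorded $\mathcal G_i$ has norm at most $T_1T_2\overline Y$, so $\mathscr G$ is bounded. By \eqref{eq:W}, $\|W(t)\|$ is then at most a constant multiple of $\e^{\beta_1t}$ if $\beta_1>0$, and of $1+t$ if $\beta_1\le0$.
\end{IEEEproof}

Thus, under the hypotheses of Theorem \ref{thm:main}, a nonzero parameter error decays at exactly the rate $\beta_1$. The last step of the proof in \cite{Source} asserts a decay rate $\varpi$ that does not involve $\beta_1$. That rate is not part of the theorem stated there. It is not reproduced here because, for a fixed plant trajectory and history stack, Proposition \ref{prop:sharp} rules it out when $\beta_1$ is small.

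As an example, the simulations in \cite[Table I]{Source} use $\alpha=\beta=2$, $k=10$, and $\beta_1=0.5$. These gains violate \eqref{eq:oldgains}, which requires $\beta>25/8$, but they are admissible in Theorem \ref{thm:main}. The polynomial
\[
\chi(s)=s^3+12s^2+169s+292
\]
is strictly increasing on $\R$, with $\chi(-2)=-6$ and $\chi(-1)=134$. Its only real root lies in $(-2,-1)$, and since the roots sum to $-12$, the other two have real parts below $-5$. Therefore, $\lambda_H>1>\beta_1$. For noise-free, bounded signals and a stack that reaches full rank, both estimation errors are $O(\e^{-t/2})$.

\section{Conclusion}\label{sec:conclusion}

This paper derives the convergence theorem of \cite{Source} from two facts: the vector $W\tilde\theta$ is constant, and the matrix $H$ is Hurwitz. For bounded signals and a history stack that reaches and retains full rank, exponential convergence follows for all positive gains. In particular, the gains can be selected without knowledge of $\overline Y$ or $\underline c$.

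The argument relies on the stored data being exact. Measurement noise, and stacks built from state estimates as in \cite{Nonlinear}, add a forcing term to \eqref{eq:thetaerr} and are not treated here.

\end{document}
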